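# Extrapolation of Gaussian process learning curves based on complex-weighted subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the learning curve of Gaussian process regression can be predicted from a pilot sample. Given $n$ unlabeled inputs, the task is to estimate the generalization error and the information gain at a larger sample size $N$. We show that both can be estimated with vanishing relative error whenever $\mathcal N\to\infty$ and $N=o(n\sigma^2\log\mathcal N)$. Here $\sigma^2$ is the noise variance, assumed bounded away from zero, and $\mathcal N$ is the effective dimension at size $N$. The result holds for every bounded kernel and every input distribution, and a minimax lower bound shows that the horizon cannot be extended. For fixed noise and polynomially decaying eigenvalues, the estimator reaches every $N=o(n\log n)$. It multiplies the rows of the Gram matrix by random complex weights and applies an entire function to the eigenvalues. Its variance is bounded by an energy estimate for the wave equation.

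**Keywords:** Learning curves; Gaussian process regression; Information gain; Effective dimension; Good–Toulmin estimator; Minimax rates.

**Mathematics Subject Classification 2020:** 68T05, 68Q32, 62C20.

## 1 Introduction

A learning curve records the error of a learning algorithm as a function of the sample size. Deciding whether to collect more data requires knowing the curve beyond the sample at hand. In practice a parametric model, such as a power law, is fitted to the observed part of the curve, although learning curves take many different shapes [18]. This raises a basic question: how far ahead can a learning curve be predicted when nothing is assumed about its shape or about the input distribution?

Gaussian process regression is one of the most studied models for learning curves. The classical bounds and approximations [10, 14], and their descendants for kernel ridge regression [1, 3, 7], are expressed through the eigenvalues of the kernel integral operator. These eigenvalues are unknown. Moreover, as Sollich and Halees [14] showed, they do not determine the curve. To our knowledge, no consistent predictor was available for general kernels and distributions, even at twice the observed sample size.

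The corresponding question for counting species is well understood. Good and Toulmin [5] predicted the number of distinct species in $2n$ observations from $n$ observations. Following Efron and Thisted [4], the range was extended to order $n\log n$ in [11, 17], and this order is optimal [11]. These arguments use the independence of the Poissonized counts of different species. For a general kernel the observations contribute non-commuting operators, and there are no such counts.

In this work we determine the prediction horizon for Gaussian process regression. Let
$$\Lambda=\frac{n\sigma^2\log D}{N}.$$
Over all problems with effective dimension at least $D$, the minimax relative error for predicting the learning curve or the information gain at size $N$ lies between
$$c\,e^{-C(\sqrt\Lambda+\Lambda/\sigma^2)}-CD^{-1/2}\qquad\text{and}\qquad C\big(e^{-c\sqrt\Lambda}+D^{-1/8}\big).$$
Thus, as $D\to\infty$, consistent prediction is possible exactly when $\Lambda\to\infty$. The estimator needs the eigenvalues of two matrices of order at most $n$, and $D$ can be chosen from the data.

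Section 2 describes the framework and the estimator, and compares our results with earlier ones. Section 3 proves the upper rates, and Section 4 proves the lower rates. The last section gives three examples on the scope of the results.

## 2 Learning curve prediction via complex weights

Let $P$ be an unknown probability measure on an input space $X$. The target $f$ is a centered Gaussian process with known covariance kernel $K$. The inputs $x_i$ are drawn independently from $P$, and the output $y_i$ is $f(x_i)$ plus independent Gaussian noise of known variance $\sigma^2$.

**Assumption 2.1.** The kernel $K$ is measurable, its reproducing kernel Hilbert space $\mathcal H$ is separable, and $K(x,x)\le1$ for all $x$. The noise level satisfies $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$.

This assumption is in force throughout. The letters $c,C$ denote positive constants that depend only on $\sigma_0$ and may change from line to line.

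**Definition 2.1.** Let $\hat f_k$ be the posterior mean after $k$ observations, and let $G_k=(K(x_i,x_j))_{i,j\le k}$. The **learning curve** and the **information gain** are
$$\mathcal E(k)=\mathbb E\int_X(\hat f_k-f)^2\,dP,\qquad \gamma(k)=\tfrac12\,\mathbb E\log\det(I+\sigma^{-2}G_k).$$

We observe $x_1,\dots,x_n$ and estimate $T=\mathcal E(N)$ or $T=\gamma(N)$ for a given $N\ge n$. The loss is the truncated relative error
$$\ell(\hat T,T)=\min\{1,|\hat T/T-1|\}.$$

Put $s=\sigma^{-2}$, $\kappa=1+s$ and $\varphi_x=K(\cdot,x)/\sigma$, so that $\|\varphi_x\|^2\le s$. We use the operators
$$A_k=\sum_{i\le k}\varphi_{x_i}\otimes\varphi_{x_i},\qquad R_k=(I+A_k)^{-1},\qquad M=\mathbb EA_N .$$
The posterior variance at $x$ is $\sigma^2\langle R_k\varphi_x,\varphi_x\rangle$. Hence
$$\mathcal E(k)=\frac{\sigma^2}{N}u_k,\quad\text{where } u_k=\mathbb E\operatorname{Tr}(MR_k),\qquad 2\gamma(k)=\mathbb E\operatorname{Tr}\log(I+A_k).\tag{1}$$
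The **effective dimension** at size $N$ is
$$\mathcal N=\operatorname{Tr}\big(M(M+I)^{-1}\big)=\operatorname{Tr}\big(L_K(L_K+\tfrac{\sigma^2}NI)^{-1}\big)\le N/\sigma^2,$$
where $L_K$ is the integral operator of $K$ with respect to $P$. For $D\ge2$, let $\mathcal P_D$ be the class of pairs $(K,P)$ with $\mathcal N\ge D$, and put $\Lambda(D)=n\sigma^2\log D/N$.

We now construct the estimator. Set
$$\nu=n/2,\qquad t=N/\nu,\qquad q=ts.$$
Keeping each point with probability $p\le1$ amounts to giving it a random weight whose moments of order $r\ge1$ all equal $p$. To enlarge a sample we need the same with $p=t>1$. No real random variable has these moments, but a complex one does.

**Definition 2.2.** For $\theta\in[0,1]$, let $m_1=t(1+\theta)$ and $m_r=t$ for $r\ge2$. The **weight distribution** $\pi_\theta$ is the law of $w=5te^{i\alpha}$, where $\alpha\in[0,2\pi)$ has density
$$\frac1{2\pi}\Big(1+2\sum_{r\ge1}m_r(5t)^{-r}\cos r\alpha\Big).$$

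The density is nonnegative because $2\sum_r m_r(5t)^{-r}\le4t/(5t-1)\le1$. By orthogonality, $\mathbb Ew^r=m_r$ for every $r\ge1$.

Complex weights move the eigenvalues off the positive axis, so we replace the logarithm by an entire function. For $\Omega>0$, let
$$f_\Omega(z)=2\int_0^\Omega\big(1-\cos(\omega\sqrt z)\big)\frac{e^{-\omega}}{\omega}\,d\omega .\tag{2}$$
For $z\ge0$ and $\Omega=\infty$, the right side equals $\log(1+z)$.

**Algorithm 1.**

*Input:* the points $x_1,\dots,x_n$, the target size $N$ and a number $D\ge2$.

*Parameters:* $\Omega=\sqrt{\Lambda(D)}/40$ and $\theta_0=\max\{e^{-\Omega/4},D^{-1/8}\}$.

*Procedure:*

1. Draw $J\sim\mathrm{Poi}(\nu)$. If $J>n$, return $0$.
2. For each $\theta\in\{0,\theta_0\}$, draw $w_1,\dots,w_J$ independently from $\pi_\theta$. Compute the eigenvalues $\zeta_1,\dots,\zeta_J$ of $\sigma^{-2}\operatorname{diag}(w)G_J$, and set $\hat\Gamma(\theta)=\operatorname{Re}\sum_if_\Omega(\zeta_i)$.

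*Output:*
$$\hat\gamma=\tfrac12\hat\Gamma(0),\qquad \hat{\mathcal E}=\frac{\sigma^2}{N}\cdot\frac{\hat\Gamma(\theta_0)-\hat\Gamma(0)}{\theta_0}.$$

**Remark 2.1.** Under $\pi_0$ we have $\mathbb Eg(w)=tg(1)+(1-t)g(0)$ for every entire function $g$. Averaging $\hat\Gamma(0)$ over the weights therefore gives
$$\sum_{S\subseteq\{1,\dots,J\}}t^{|S|}(1-t)^{J-|S|}\operatorname{Tr}f_\Omega(\sigma^{-2}G_S),$$
where $G_S$ is the Gram matrix of the subsample $S$. This is a signed combination of subsamples of all sizes. If the trace is replaced by the number of distinct points in $S$, it becomes the Good–Toulmin estimator. The complex weights replace its $2^J$ terms by one eigenvalue computation.

We now review the results closest to ours, which are summarized in Table 1.

| | Quantity | Setting | Needs the eigenvalues of $L_K$ | Range of prediction from data |
|---|---|---|---|---|
| Good, Toulmin [5] | species count | discrete | no | $N\le2n$ |
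| Orlitsky et al. [11] | species count | discrete | no | $N=o(n\log n)$, optimal |
| Opper, Vivarelli [10]; Sollich, Halees [14] | bounds and approximations for $\mathcal E$ | general kernels | yes | – |
| Cheng, Montanari [3] | ridge risk | concentrated features | yes | – |
| Our results | $\mathcal E(N)$ and $\gamma(N)$ | all bounded kernels, all distributions | no | $N=o(n\sigma^2\log\mathcal N)$, optimal |

*Table 1: Results on the prediction of learning curves and species counts.*

Jacot et al. [6] estimate the risk of kernel ridge regression from the data at the observed sample size. Kong and Valiant [8] estimate covariance eigenvalues from a sublinear number of samples, for linear images of vectors with independent coordinates. Eigenvalue estimates alone cannot solve our problem (see Example 5.1). The recent paper [20] asks what labeled data reveal about accuracy beyond the observed curve.

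Several of our tools have earlier sources. Complex randomization was used to remove bias by Stefanski [15]. Functions of an operator are represented through the wave propagator in Cheeger, Gromov and Taylor [2]. Proposition 3.4 is a form of the comparison between empirical and population covariance used for Nyström subsampling [13]. Our lower bound follows the method of two priors in [19], and complex analysis is used for the species problem in [12].

## 3 Convergence analysis

In this section we bound the error of Algorithm 1. We need the following two known results.

**Proposition 3.1.**

(i) (Last and Penrose [9, Theorem 1.1].) *Let $\eta$ be a Poisson process with finite intensity measure $\lambda$, and let $\mathbb E|F(\eta)|^2<\infty$. Then*
$$\mathbb E|F-\mathbb EF|^2=\sum_{j\ge1}\frac1{j!}\int\Big|\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\,\mathbb EF\Big(\eta+\sum_{i\in S}\delta_{z_i}\Big)\Big|^2d\lambda^j(z_1,\dots,z_j).$$

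(ii) (Tropp [16, Theorem 7.7.1].) *Let $X_i$ be finitely many independent centered Hermitian matrices with $\lambda_{\max}(X_i)\le U$ and $\sum_i\mathbb EX_i^2\preceq V$. For $y\ge\|V\|^{1/2}+U/3$,*
$$\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge y\Big\}\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+Uy/3}\Big).$$

Part (i) extends to complex $F$ by taking real and imaginary parts. We also use Jensen's inequality for the inverse: $\mathbb E(I+B)^{-1}\succeq(I+\mathbb EB)^{-1}$ for random $B\succeq0$.

From now on $Z\sim\mathrm{Poi}(N)$ is independent of the inputs. The next proposition compares both targets with the effective dimension and allows us to replace $N$ by $Z$.

**Proposition 3.2.** *Let $v_k=\mathbb E\operatorname{Tr}(MR_kMR_k)$. Then:*

(i) $u_N\ge\mathcal N$ *and* $2\gamma(N)\ge\mathcal N/\kappa$;

(ii) $v_N\le\kappa^2u_N$ *and* $\mathbb Ev_Z\le\kappa^2\,\mathbb Eu_Z$;

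(iii) $|\mathbb E\gamma(Z)-\gamma(N)|\le N^{-1/2}\gamma(N)$ *and* $|\mathbb Eu_Z-u_N|\le CN^{-1/2}u_N$.

*Proof.* Write $\varphi=\varphi_{x_{k+1}}$ and $b=\langle R_k\varphi,\varphi\rangle\le s$. The operators $R_k$, and hence the numbers $u_k$, decrease with $k$.

(i) Jensen's inequality gives $u_N\ge\mathcal N$. For $k<N$,
$$2\gamma(k+1)-2\gamma(k)=\mathbb E\log(1+b)\ge\frac{\mathbb Eb}{\kappa}=\frac{u_k}{\kappa N}\ge\frac{\mathcal N}{\kappa N}.$$
Summing over $k<N$ gives the second bound.

(ii) The Sherman–Morrison formula gives $R_k\varphi=(1+b)R_{k+1}\varphi$. By exchangeability and $R_{k+1}A_{k+1}R_{k+1}\preceq R_{k+1}$,
$$v_k=N\,\mathbb E\langle MR_k\varphi,R_k\varphi\rangle\le\frac{\kappa^2N}{k+1}\,\mathbb E\operatorname{Tr}(MR_{k+1}A_{k+1}R_{k+1})\le\frac{\kappa^2N}{k+1}u_{k+1}.\tag{3}$$
Both claims follow, the second from $\Pr\{Z=k\}\,N/(k+1)=\Pr\{Z=k+1\}$.

(iii) The increments of $\gamma$ are nonnegative and nonincreasing, and $\gamma(0)=0$. Hence $|\gamma(k)-\gamma(N)|\le\gamma(N)|k-N|/N$, which gives the first claim.

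By (3),
$$u_k-u_{k+1}=\mathbb E\frac{\langle MR_k\varphi,R_k\varphi\rangle}{1+b}\le\frac{v_k}N\le\frac{\kappa^2u_{k+1}}{k+1}.$$
So $u_l\le u_k\le\big(\frac{l+1}{k+1}\big)^{\kappa^2}u_l$ for $k\le l$. This yields $|u_k-u_N|\le Cu_N|k-N|/N$ for $k\ge N/2$, and $u_k\le(N+1)^{\kappa^2}u_N$ for all $k$. Since $\Pr\{Z<N/2\}\le e^{-N/8}$, the second claim follows. ∎

In the analysis we extend the sample to an infinite i.i.d. sequence and do not stop when $J>n$. We account for this event in Theorem 3.2. The pairs $(x_i,w_i)_{i\le J}$ then form a Poisson process $\eta$ with intensity $\lambda=\nu P\otimes\pi_\theta$. On the complexification of $\mathcal H$, put
$$A_\eta=\sum_{i\le J}w_i\,\varphi_{x_i}\otimes\varphi_{x_i},\qquad W_\omega(B)=\operatorname{Tr}\big(I-\cos(\omega\sqrt B)\big).$$
Here $B$ is any trace class operator, and the cosine is defined by its power series in $B$. Since $\operatorname{Tr}A_\eta^k=\sum_i\zeta_i^k$ for $k\ge1$,
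$$\hat\Gamma(\theta)=2\operatorname{Re}\int_0^\Omega W_\omega(A_\eta)\frac{e^{-\omega}}\omega\,d\omega.\tag{4}$$

In expectation, the small weighted sample behaves exactly like a large unweighted one.

**Proposition 3.3.** *For every trace class operator $Y$ and every $\omega\ge0$,*
$$\mathbb E\,W_\omega(Y+A_\eta)=\mathbb E\,W_\omega(Y+A_Z+\theta M),$$
*and both random variables are square integrable.*

*Proof.* The power series of $W_\omega(B)$ is absolutely bounded by $\cosh(\omega\|B\|_1^{1/2})$, where $\|\cdot\|_1$ is the trace norm. The trace norms in question grow at most linearly in $J$ and in $Z$. This gives square integrability, and reduces the claim to the same identity for the traces of $k$-th powers.

Expand $\operatorname{Tr}(Y+A_\eta)^k$. In each term, partition the positions not occupied by $Y$ according to which sample indices coincide. The factorial moments of $J$ are the powers of $\nu$. So, after taking expectations, each block of size $r$ contributes a factor $\nu m_r$ and an integration of its common input against $P$.

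In the same expansion of $\operatorname{Tr}(Y+A_Z+\theta M)^k$, each block contributes a factor $N$. Since $M=N\int\varphi_x\otimes\varphi_x\,dP(x)$, the term $\theta M$ adds $\theta N$ to the factor of each singleton block. The two expansions agree, because $\nu m_1=N+\theta N$ and $\nu m_r=N$ for $r\ge2$. ∎

To bound the variance we must compare $M$ with $A_Z$. Define the random number
$$a=\min\{u\ge1:\ M\preceq2A_Z+uI\}.$$

**Proposition 3.4.** *If $\mathcal N\ge1$, then $\mathbb Ee^{2\omega\sqrt a}\le3\,\mathcal N^{1/4}e^{2\omega+40s\omega^2}$ for all $\omega\ge0$.*

*Proof.* We first show that
$$\Pr\{a>u\}\le8\mathcal Ne^{-u/(10s)}\qquad(u\ge1).\tag{5}$$
This is trivial if $u<10s$ or $u\ge\|M\|$, so assume that neither holds. Let $H=(M+uI)^{-1/2}$. The event $\{a>u\}$ equals $\{\lambda_{\max}(H(M-A_Z)H)>1/2\}$.

Replace $A_Z$ by a sum of $k$ independent terms $\varphi_{x_i}\otimes\varphi_{x_i}$, each kept with probability $N/k$. Compress all operators to the span of finitely many leading eigenvectors of $M$. Proposition 3.1(ii) applies with $y=1/2$, $U=s/u$ and $V$ the compression of $(s/u)HMH$. Here $\|V\|\le s/u$ and $\operatorname{Tr}V/\|V\|\le2\mathcal N$, so the probability is at most $8\mathcal Ne^{-3u/(28s)}$.

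Let $k\to\infty$, so that the binomial law converges to the Poisson law in total variation. Then let the span increase to the closure of the range of $M$, which contains $\varphi_x$ almost surely. This proves (5).

By (5), $a$ is stochastically dominated by $1+10s(\log(8\mathcal N)+E)$, where $E$ is a standard exponential variable. Moreover,
$$2\omega\sqrt{1+10s(\log(8\mathcal N)+E)}\le2\omega+40s\omega^2+\tfrac14(\log(8\mathcal N)+E).$$
The claim follows from $8^{1/4}\,\mathbb Ee^{E/4}\le3$. ∎

For a bounded operator $B$, let $S_B(\tau)=\sin(\tau\sqrt B)/\sqrt B$, again defined by its power series. The next proposition is deterministic.

**Proposition 3.5.**

(i) *If $B\succeq0$, $b>0$ and $\|Y\|\le b$, then $\|(B+bI)^{1/2}S_{B+Y}(\tau)\|\le e^{\tau\sqrt b}$ for $\tau\ge0$. The operator $Y$ need not be self-adjoint.*

(ii) *For bounded operators $B,Y_1,\dots,Y_j$,*
$$\sum_{S\subseteq\{1,\dots,j\}}(-1)^{|S|}\cos\Big(\omega\sqrt{B+\textstyle\sum_{i\in S}Y_i}\Big)=\sum_p\int S_{B_j}(\tau_j)Y_{p(j)}\cdots S_{B_1}(\tau_1)Y_{p(1)}\cos(\tau_0\sqrt B)\,d\tau .$$
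*Here $p$ runs over the permutations of $\{1,\dots,j\}$, and $B_i=B+Y_{p(1)}+\dots+Y_{p(i)}$. The integral is over the simplex $\{\tau_i\ge0,\ \tau_0+\dots+\tau_j=\omega\}$, of volume $\omega^j/j!$.*

*Proof.* (i) The function $y(\tau)=S_{B+Y}(\tau)v$ solves $y''=-(B+Y)y$ with $y(0)=0$ and $y'(0)=v$. Its energy $E=\|y'\|^2+\langle(B+bI)y,y\rangle$ satisfies
$$E'=2\operatorname{Re}\langle(bI-Y)y,y'\rangle\le4b\|y\|\|y'\|\le2\sqrt b\,E.$$
Hence $E(\tau)\le e^{2\tau\sqrt b}\|v\|^2$.

(ii) Let
$$\mathcal G=\begin{pmatrix}0&I\\-B&0\end{pmatrix},\qquad V_i=\begin{pmatrix}0&0\\-Y_i&0\end{pmatrix}.$$
The first block row of $e^{\tau\mathcal G}$ is $(\cos(\tau\sqrt B),\,S_B(\tau))$. Expand $\exp(\omega(\mathcal G+\sum_{i\in S}V_i))$ in its Dyson series. This is an absolutely convergent sum over words in the letters $V_i$, $i\in S$. Summing over $S$ with signs $(-1)^{j-|S|}$ retains exactly the words that contain every letter.

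Group these words by the order $p$ and the times at which the letters first occur. After the $i$-th first occurrence and before the next one, any word in $V_{p(1)},\dots,V_{p(i)}$ may appear. These words sum to $e^{\tau_i\mathcal G_i}$, where $\mathcal G_i=\mathcal G+V_{p(1)}+\dots+V_{p(i)}$. The alternating sum therefore equals
$$\sum_p\int e^{\tau_j\mathcal G_j}V_{p(j)}\cdots e^{\tau_1\mathcal G_1}V_{p(1)}e^{\tau_0\mathcal G}\,d\tau .$$
Take the upper left block and multiply by $(-1)^j$. ∎

The main estimate is the following variance bound. It depends on $(K,P)$ only through the effective dimension.

**Theorem 3.1.** *If $\mathcal N\ge1$, then for all $\theta\in[0,1]$ and $\omega\ge0$,*
$$\mathbb E\big|W_\omega(A_\eta)-\mathbb EW_\omega(A_\eta)\big|^2\le408\,q\omega^2\,e^{2\omega+181q\omega^2}\,\mathcal N^{5/4}.$$

*Proof.* For integration variables $z_i=(x_i',w_i')$, write $\varphi_i=\varphi_{x_i'}$ and $Y_i=w_i'\,\varphi_i\otimes\varphi_i$. Put $B=A_Z+\theta M$ and
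$$\Delta_j(z_1,\dots,z_j)=\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}W_\omega\Big(B+\sum_{i\in S}Y_i\Big).$$
Propositions 3.1(i) and 3.3, followed by Jensen's inequality, give
$$\mathbb E\big|W_\omega(A_\eta)-\mathbb EW_\omega(A_\eta)\big|^2=\sum_{j\ge1}\frac1{j!}\int|\mathbb E\Delta_j|^2d\lambda^j\le\mathbb E\sum_{j\ge1}\frac1{j!}\int|\Delta_j|^2d\lambda^j.\tag{6}$$
In $\Delta_j$ only $j$ weights are complex, and the background operator $B$ is positive.

Fix $A_Z$ and $j$, and set $b=a+5qj$. Every partial sum of the $Y_i$ has norm at most $5qj\le b$. Also $M+I\preceq2(B+bI)$, by the definition of $a$. Since $|w|=5t$ and $\nu=N/t$, for every vector $v$ we have
$$\int|w|^2|\langle v,\varphi_x\rangle|^2d\lambda=25t\langle Mv,v\rangle\le50t\,\|(B+bI)^{1/2}v\|^2.\tag{7}$$
Similarly,
$$\int|w|^2\|(B+bI)^{-1/2}\varphi_x\|^2d\lambda=25t\operatorname{Tr}\big(M(B+bI)^{-1}\big)\le50t\,\mathcal N.\tag{8}$$

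Consider the integrand in Proposition 3.5(ii), for the identity permutation and a fixed $\tau$. It has rank at most one, and its trace is
$$\Psi=w_1'\cdots w_j'\,\big\langle\cos(\tau_0\sqrt B)S_{B_j}(\tau_j)\varphi_j,\varphi_1\big\rangle\prod_{i=1}^{j-1}\big\langle S_{B_i}(\tau_i)\varphi_i,\varphi_{i+1}\big\rangle .$$
The operator $\cos(\tau_0\sqrt B)$ is a contraction that commutes with $B$. So, by Proposition 3.5(i), the first inner product has modulus at most
$$\sqrt s\,e^{\tau_j\sqrt b}\,\|(B+bI)^{-1/2}\varphi_1\|.$$
Among the integration variables, this bound depends only on $z_1$.

We insert this bound and integrate $|\Psi|^2$ over $z_j,z_{j-1},\dots,z_2$, in that order. The vector $S_{B_i}(\tau_i)\varphi_i$ depends only on $z_1,\dots,z_i$. By (7) and Proposition 3.5(i), the integration over $z_{i+1}$ therefore contributes a factor of at most $50q\,e^{2\tau_i\sqrt b}$. Finally we integrate over $z_1$ using (8), and obtain
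$$\int|\Psi|^2d\lambda^j\le(50q)^j\,\mathcal N\,e^{2\omega\sqrt b}.$$

By symmetry, the same bound holds for each of the $j!$ permutations. The simplex has volume $\omega^j/j!$, so Minkowski's inequality gives
$$\int|\Delta_j|^2d\lambda^j\le(50q\omega^2)^j\,\mathcal N\,e^{2\omega\sqrt b}.$$
Now $2\omega\sqrt b\le2\omega\sqrt a+5q\omega^2+j$ and $50e\le136$. Hence the right side of (6) is at most
$$\mathcal N\,e^{5q\omega^2}\big(e^{136q\omega^2}-1\big)\,\mathbb Ee^{2\omega\sqrt a}\le136\,q\omega^2e^{141q\omega^2}\,\mathcal N\,\mathbb Ee^{2\omega\sqrt a}.$$
Proposition 3.4 and $s\le q$ complete the proof. ∎

We can now derive the upper rates.

**Theorem 3.2.** *Let $N\ge n\ge1$, $D\ge2$ and $(K,P)\in\mathcal P_D$. The outputs of Algorithm 1 satisfy*
$$\mathbb E\,\ell(\hat{\mathcal E},\mathcal E(N))+\mathbb E\,\ell(\hat\gamma,\gamma(N))\le C\Big(e^{-\sqrt{\Lambda(D)}/160}+D^{-1/8}\Big).$$

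*Proof.* We must bound the left side by $C\theta_0$. The loss is at most one, so we may assume $\Omega\ge1$. Then $\Lambda(D)\ge1$. Together with $D\le N/\sigma^2$, this gives $n\ge D/\log D$. Hence $\Pr\{J>n\}\le2/n\le C\theta_0$, and we may work with the extended sample. Note also that $N^{-1/2}\le C\theta_0$.

Let $\Gamma(\theta)=\mathbb E\operatorname{Tr}\log(I+A_Z+\theta M)$. We first bound the bias of $\hat\Gamma(\theta)$. Using $1-\cos y\le\min\{2,y^2/2\}$ in (2), we get for $x\ge0$
$$0\le\log(1+x)-f_\Omega(x)\le e^{-\Omega}\min\{4,(\Omega+1)x\}\le4(\Omega+1)e^{-\Omega}\frac x{1+x}.$$
For $B=A_Z+\theta M$ we have $\mathbb EB\preceq2M$, so Jensen's inequality gives $\mathbb E\operatorname{Tr}(B(I+B)^{-1})\le2\mathcal N$. By (4) and Proposition 3.3,
$$|\mathbb E\hat\Gamma(\theta)-\Gamma(\theta)|\le8(\Omega+1)e^{-\Omega}\mathcal N.$$

Next we bound the fluctuation. The choice of $\Omega$ means that $q\Omega^2=(\log D)/800$. By (4), Theorem 3.1 and Minkowski's inequality, the standard deviation of $\hat\Gamma(\theta)$ is at most
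$$42\sqrt q\,\Omega\,e^{91q\Omega^2}\mathcal N^{5/8}\le42\,e^{92q\Omega^2}\mathcal N^{5/8}\le42\,D^{1/8}\mathcal N^{5/8}\le42\,D^{-1/4}\mathcal N.$$
Together these estimates give
$$\mathbb E|\hat\Gamma(\theta)-\Gamma(\theta)|\le C\theta_0^2\,\mathcal N\qquad(0\le\theta\le1).\tag{9}$$
Since $\Gamma(0)=2\mathbb E\gamma(Z)$, the claim for $\hat\gamma$ follows from Proposition 3.2(i) and (iii).

For the learning curve, put $Q=R_Z^{1/2}MR_Z^{1/2}$, so that $\Gamma(\theta)-\Gamma(0)=\mathbb E\operatorname{Tr}\log(I+\theta Q)$. From $x-x^2/2\le\log(1+x)\le x$ and Proposition 3.2(ii),
$$\Big|\frac{\Gamma(\theta_0)-\Gamma(0)}{\theta_0}-\mathbb Eu_Z\Big|\le\frac{\theta_0}2\,\mathbb Ev_Z\le\frac{\kappa^2\theta_0}2\,\mathbb Eu_Z .$$
Combining this with (9) and Proposition 3.2(i) and (iii), we obtain
$$\mathbb E\Big|\frac{\hat\Gamma(\theta_0)-\hat\Gamma(0)}{\theta_0}-u_N\Big|\le C\theta_0u_N.$$
By (1), this is the claim for $\hat{\mathcal E}$. ∎

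No prior knowledge of the effective dimension is needed. For $n\ge2$, let $n_1=\lfloor n/2\rfloor$ and
$$\hat M=\frac N{n_1}A_{n_1},\qquad\hat D=\operatorname{Tr}\big(\hat M(\hat M+I)^{-1}\big).$$
The number $\hat D$ can be computed from $G_{n_1}$. We run Algorithm 1 on the remaining points with $D=\max\{2,\hat D/2\}$.

**Theorem 3.3.** *For every $(K,P)$ with $\mathcal N\ge2$, this procedure satisfies*
$$\mathbb E\,\ell(\hat{\mathcal E},\mathcal E(N))+\mathbb E\,\ell(\hat\gamma,\gamma(N))\le C\exp\Big(-c\sqrt{\frac{n\sigma^2\log\mathcal N}{N}}\Big)+C\mathcal N^{-1/16}.$$

*Proof.* We may assume that $\mathcal N$ is large and $\Lambda(\mathcal N)\ge1$. Let $\psi_i=(N/n_1)^{1/2}\varphi_{x_i}$, so that $\|\psi_i\|^2\le q_1:=Ns/n_1\le3\log\mathcal N$. Put
$$R^{(i)}=(I+\hat M-\psi_i\otimes\psi_i)^{-1},\qquad b_i=\langle R^{(i)}\psi_i,\psi_i\rangle,\qquad h_i=\frac{b_i}{1+b_i}.$$
Then $\hat D=\sum_ih_i$ and $b_i\le q_1$. Jensen's inequality, applied to $R^{(i)}$ and to $(I+\hat M)^{-1}$, gives
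$$\frac{\mathcal N}{1+q_1}\le\mathbb E\hat D\le\mathcal N.$$

Deleting the $i$-th point decreases $\hat D$ by $\|R^{(i)}\psi_i\|^2/(1+b_i)\le h_i\le1$. By the Efron–Stein inequality, $\operatorname{Var}\hat D\le\mathbb E\hat D$. Chebyshev's inequality now shows that $\sqrt{\mathcal N}\le D\le\mathcal N$, except with probability at most $4(1+q_1)/\mathcal N$. Apply Theorem 3.2 conditionally on the first $n_1$ points. ∎

**Remark 3.1.** Fix $\sigma$, and suppose that the $i$-th eigenvalue of $L_K$ is at least $\alpha i^{-b}$ for some $\alpha>0$ and $b>1$. Then $\mathcal N$ is at least of order $N^{1/b}$, and Theorem 3.3 gives consistent prediction for every $N=o(n\log n)$. Nothing is required of the eigenfunctions.

The same estimator also predicts the error that will actually be incurred, for one target function and one future sample.

**Proposition 3.6.** *The realized error $e_N=\int(\hat f_N-f)^2dP$ satisfies $\mathbb E(e_N/\mathcal E(N)-1)^2\le C/\mathcal N$.*

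*Proof.* Write $R=R_N$. Given the inputs, $Ne_N/\sigma^2$ is the squared norm of a centered Gaussian vector whose covariance has the same nonzero eigenvalues as $R^{1/2}MR^{1/2}$. Hence
$$\operatorname{Var}(Ne_N/\sigma^2)=2v_N+\operatorname{Var}\operatorname{Tr}(MR).$$
Deleting $x_i$ changes $\operatorname{Tr}(MR)$ by at most $\kappa\langle RMR\varphi_{x_i},\varphi_{x_i}\rangle$. The Efron–Stein inequality, together with $RA_NR\preceq R$ and $R^2\preceq R$, gives
$$\operatorname{Var}\operatorname{Tr}(MR)\le\kappa^2s\,\mathbb E\operatorname{Tr}(RMRA_NRMR)\le\kappa^2s\,v_N.$$
The claim follows from $v_N\le\kappa^2u_N$ and $u_N\ge\mathcal N$. ∎

## 4 Lower rates and the optimal horizon

In this section we show that no estimator has a longer horizon. We use two priors on discrete input distributions.

Fix a smooth even probability density $h$ supported in $[-1,1]$ whose Fourier transform
$$\chi(z)=\int h(\xi)\cos(z\xi)\,d\xi$$
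is nonnegative on $\mathbb R$. The convolution of a smooth even density on $[-\frac12,\frac12]$ with itself is an example. The function $\chi$ is entire and decreases rapidly on $\mathbb R$. It satisfies $\chi(0)=1$ and $|\chi(u+iv)|\le Ce^{|v|}/(1+u^2)$.

Let $\mu_0$ and $\mu_1$ be the probability measures proportional to $\chi$ on the even and on the odd integers, respectively. Put
$$\Theta(\rho)=\sum_{k\in\mathbb Z}(-1)^k\chi(k)e^{-\rho k^2}.$$

**Proposition 4.1.**

(i) *The measures $\mu_0,\mu_1$ have the same normalizing constant and the same second moment. Moreover $\Theta\ge0$, and $\Theta(\rho)\ge e^{-5/\rho}$ for $0<\rho\le2$.*

(ii) *Let $0<\beta^2\le1/2$. The two mixtures of $\mathrm{Poi}(\beta^2k^2)$, with $k\sim\mu_0$ and with $k\sim\mu_1$, are at total variation distance at most $Ce^{-1/(2\beta^2)}$.*

*Proof.* (i) By the Poisson summation formula,
$$\Theta(\rho)=\sqrt{\pi/\rho}\int h(\xi)\sum_{l\in\mathbb Z}e^{-(\pi+\xi+2\pi l)^2/(4\rho)}\,d\xi .$$
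All terms are nonnegative, and the term $l=0$ gives the lower bound. Since $|\pi+\xi+2\pi l|\ge\pi-1$, we have $\Theta(\rho)=O(e^{-1/\rho})$ as $\rho\to0$. Thus $\Theta(0)=\Theta'(0)=0$, which is the first assertion.

(ii) For numbers $|c_j|\le1$, let $\psi(z)=\sum_{j\ge0}c_je^{-\beta^2z^2}(\beta z)^{2j}/j!$. This function is entire, and $|\psi(u+iv)|\le e^{2\beta^2v^2}$. Apply the residue theorem to $\pi\chi(z)\psi(z)/\sin(\pi z)$ in the strip $|\operatorname{Im}z|\le v$. It gives
$$\Big|\sum_k(-1)^k\chi(k)\psi(k)\Big|\le\frac{Ce^{v+2\beta^2v^2}}{\sinh\pi v}.$$
For $v=1/(2\beta^2)\ge1$, the right side is at most $Ce^{-v}$. Take the supremum over $(c_j)$. ∎

**Theorem 4.1.** *There is $c_0>0$, depending only on $\sigma_0$, with the following property. Let $2\le D\le c_0N/\sigma^2$ and $\Lambda=\Lambda(D)$. For both $T=\mathcal E(N)$ and $T=\gamma(N)$,*
$$\inf_{\hat T}\sup_{\mathcal P_D}\mathbb E\,\ell(\hat T,T)\ge c\exp\big(-C(\sqrt\Lambda+\Lambda/\sigma^2)\big)-CD^{-1/2}.$$
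*The infimum is over all randomized estimators based on $x_1,\dots,x_n$. The bound holds already for the linear kernel on the unit ball of $\ell^2$.*

*Proof.* We may assume that $d=\lceil D\rceil$ is large. The loss is scale invariant, so we take $T=u_N$ or $T=2\gamma(N)$. Put
$$s_*=\min\{s,\tfrac12\}\ge cs,\qquad\delta^2=\min\Big\{1,\frac{Ns_*}{160\,n\log d}\Big\}.$$

*The priors.* Under prior $j\in\{0,1\}$, draw $k_1,\dots,k_d$ independently from $\mu_j$. Set $a_i=\delta^2k_i^2$ for $i\le d$, and $a_i=1$ for $d<i\le4d$. Let $\tilde P$ be the finite measure with mass $a_i/(Ns_*)$ at the point $\sigma\sqrt{s_*}\,e_i$, and with mass
$$p_0=1-\frac{\sum_i\mathbb Ea_i}{Ns_*}$$
at the origin. By Proposition 4.1(i), $p_0$ is the same under both priors. It is at least $1/2$ if $c_0$ is small.

The total mass $m$ of $\tilde P$ satisfies $m\ge1/2$, $\mathbb Em=1$ and $\operatorname{Var}m\le C/d$. We take $P=\tilde P/m$. The eigenvalues of $M$ are then $a_i/m$. If $m\le2$, then $\mathcal N\ge3d/(1+m)\ge D$, so the problem belongs to $\mathcal P_D$.

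*The samples are close.* Consider a Poisson process with intensity $40n\tilde P$. Only its first $d$ counts have a law that depends on the prior. They are independent mixtures of the kind in Proposition 4.1(ii), with
$$\beta^2=\frac{40n\delta^2}{Ns_*}\le\frac1{4\log d}.$$
So the two laws of the process are at total variation distance at most $C/d$.

By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $0.06$. Otherwise, its first $n$ points in a random order form an i.i.d. sample from $P$. Hence, for large $d$, the two laws of $(x_1,\dots,x_n)$ are at distance at most $0.2$.

*The targets are separated.* By Proposition 3.2(iii), $T$ equals $\sum_ig(a_i/m)$ up to a relative error $CN^{-1/2}\le Cd^{-1/2}$. Here, with $V\sim\mathrm{Poi}(x/s_*)$,
$$g(x)=\mathbb E\log(1+s_*V)\qquad\text{or}\qquad g(x)=\mathbb E\frac{x}{1+s_*V}=\mathbb E\frac{s_*V}{1-s_*+s_*V},$$
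for $T=2\gamma(N)$ and $T=u_N$, respectively. In both cases $g(x)\le x$ and
$$g(x)=\int_0^\infty\big(1-e^{-xr(y)}\big)\varrho(y)\,dy,\qquad r(y)=\frac{1-e^{-s_*y}}{s_*},$$
with $\varrho(y)=e^{-y}/y$ in the first case and $\varrho(y)=(1-s_*)e^{-(1-s_*)y}$ in the second. In particular $g$ is increasing and concave with $g(0)=0$. So $g(x/m)$ lies between $g(x)$ and $g(x)/m$.

Let $T_j$ be the mean of $\sum_ig(a_i)$ under prior $j$. By Chebyshev's inequality, with prior probability at least $0.95$,
$$m\le2,\qquad T\le Cd,\qquad|T-T_j|\le C\sqrt d.\tag{10}$$
By Proposition 4.1(i),
$$|T_0-T_1|\ge cd\int_0^\infty\Theta(\delta^2r(y))\varrho(y)\,dy.$$
For $y\in[1/\delta,1/\delta+1]$ we have $\varrho(y)\ge e^{-2y}$, $\delta^2r(y)\le2$ and $1/r(y)\le s_*+1/y\le s_*+\delta$. Also $\delta^{-2}\le1+C\Lambda$ and $s_*\delta^{-2}\le1+C\Lambda/\sigma^2$. Therefore
$$|T_0-T_1|\ge cd\,e^{-7/\delta-5s_*/\delta^2}\ge cd\exp\big(-C(\sqrt\Lambda+\Lambda/\sigma^2)\big).\tag{11}$$

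*Conclusion.* Given an estimator $\hat T$, decide for the prior whose $T_j$ is nearer to $\hat T$. Under one of the two priors, this test errs with probability at least $0.4$. So, with probability at least $0.35$, it errs while (10) holds. On that event the problem lies in $\mathcal P_D$, $T\le Cd$, and
$$|\hat T-T|\ge\tfrac12|T_0-T_1|-C\sqrt d .$$
The theorem follows from (11). ∎

Theorems 3.2 and 4.1 together determine the horizon.

**Theorem 4.2.** *Let $n,N,\sigma,D$ vary so that $N\ge n$, $\sigma\ge\sigma_0$, $D\le c_0N/\sigma^2$ and $D\to\infty$. For each of $\mathcal E(N)$ and $\gamma(N)$, the minimax relative error over $\mathcal P_D$ tends to zero if and only if*
$$N=o(n\sigma^2\log D).$$
*In particular, for fixed $\sigma$ and $D=N^\alpha$ with $0<\alpha<1$, the condition is $N=o(n\log n)$.*

The restriction on $D$ loses only a constant factor, since $\mathcal P_D$ is empty for $D>N/\sigma^2$.

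**Remark 4.1.** In the range $C\le\Lambda\le\min\{\sigma^4,c\log^2D\}$, our bounds also determine the rate: the minimax error is $\exp(-\Theta(\sqrt\Lambda))$, where $\Theta(\cdot)$ denotes exact order. For fixed $\sigma$ and $\Lambda\to\infty$, the exponent is of order $\sqrt\Lambda$ in the upper bound and of order $\Lambda$ in the lower bound. We do not determine the exact rate in that regime. We have not tried to optimize the numerical constants.

## 5 Scope of the results

The following examples use the linear kernel on the unit ball of $\ell^2$. The first shows, in the spirit of [14], that even exact knowledge of $L_K$ cannot replace the pilot sample.

**Example 5.1.** Let $\sigma=1$ and $d=\lfloor N/2\rfloor$. One distribution puts mass $1/N$ on each of $e_1,\dots,e_d$. Another puts mass $2/N$ on each of $e_1/\sqrt2,\dots,e_d/\sqrt2$. Both put the remaining mass at the origin. They have the same operator $M$, with $\mathcal N=d/2$. As $N\to\infty$, however, $u_N/d$ tends to $1-e^{-1}\approx0.63$ for the first and to $(1+e^{-2})/2\approx0.57$ for the second.

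The second example shows that some lower bound on the noise is necessary.

**Example 5.2.** Fix $n<N$. Let $x$ and $x'$ be independent and uniform on the balls of radius $1/2$ in $\mathbb R^n$ and $\mathbb R^N$. Compare the inputs $(x,0)$ and $(x,\epsilon x')$, each transformed by one uniformly random orthogonal map of $\mathbb R^{n+N}$. The Gram matrix is then a sufficient statistic.

The two Gram matrices of $n$ points have the form $G$ and $G+\epsilon^2G'$, where $G$ has a density and $G'$ is bounded and independent of $G$. Their total variation distance tends to zero as $\epsilon\to0$. For fixed $\epsilon>0$ and $\sigma\to0$, the ratio $\gamma(N)/\log(1/\sigma)$ tends to the rank of $G_N$. This rank is $n$ in the first case and $N$ in the second.

Thus, uniformly in $\sigma>0$, nothing improves on the trivial bounds $\gamma(n)\le\gamma(N)\le(N/n)\gamma(n)$. The species problem behaves differently: it is the noiseless limit for the kernel $\mathbf 1\{x=x'\}$, and its horizon is $n\log n$.

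The last example shows that the result does not extend from the Gaussian process model to kernel ridge regression with arbitrary bounded labels, even when the pilot sample is labeled.

**Example 5.3.** Let $\sigma=1$, so that ridge regression minimizes $\sum_i(\langle v,x_i\rangle-y_i)^2+\|v\|^2$. With probability $1/2$, the input is uniform on $e_1,\dots,e_N$ and has label $0$. These points make $\mathcal N$ of order $N$ and cause no error. Otherwise the input is $\sqrt{2/N}\,e_0$ and has label $1$. After $N$ observations the prediction at this point tends to $1/2$, so the test error tends to $1/8$.

Now move mass $2/N$ from this point to the input $e_0$ with label $0$. With probability at least $1-e^{-2}$ the new point is observed, and the prediction drops to at most $1/3+o(1)$. The expected test error is then at least $\frac29(1-e^{-2})-o(1)$, which exceeds $0.19$ for large $N$.

The laws of the two pilot samples are at total variation distance at most $2n/N$. Consistent prediction therefore fails already at $N=4n$.

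## References

1. B. Bordelon, A. Canatar and C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.
2. J. Cheeger, M. Gromov and M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* 17, 1982.
3. C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.* 52, 2024.
4. B. Efron and R. Thisted. Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika* 63, 1976.
5. I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.
6. A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel. Kernel alignment risk estimator: Risk prediction from training data. *NeurIPS*, 2020.
7. H. Jin, P. K. Banerjee and G. Montúfar. Learning curves for Gaussian process regression with power-law priors and targets. *ICLR*, 2022.
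8. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.
9. G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150, 2011.
10. M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NIPS* 11, 1999.
11. A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* 113, 2016.
12. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
13. A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NIPS*, 2015.
14. P. Sollich and A. Halees. Learning curves for Gaussian process regression: Approximations and bounds. *Neural Comput.* 14, 2002.
15. L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.
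16. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
17. G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.
18. T. Viering and M. Loog. The shape of learning curves: A review. *IEEE Trans. Pattern Anal. Mach. Intell.* 45, 2023.
19. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
20. How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236.
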